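# Compositional Reinforcement Learning for Stochastic Control Networks with Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies learned separately for the subsystems of a stochastic network are usually certified by multiplying local satisfaction probabilities, which requires independent noises. We prove a compositional bound for finite-horizon specifications that allows any joint noise law, provided the noise is i.i.d. in time. Dependence is measured by a known matrix of correlation bounds for Gaussian seeds that generate the noises. Suppose its row sums are at most $r$ and the certified local failure probabilities are at most $q\le 1/8$, with $rq\log(e^2/q)\le 1/10$. Then the product rule holds with exponent $1+O(rq\log(1/q))$, for every network size, horizon and interconnection. For fixed $r>0$ and $q\to0$, the best exponent is $1+(1+o(1))rq\log(1/q)$. For $r<1$ we determine the optimal bound exactly. For Lipschitz dynamics with nondegenerate additive Gaussian noise, we also make the discretization error relative. Grid widths of order $(\log N)^{-1/2}$, rather than $1/N$, then suffice for $N$ subsystems whose failure probabilities are of order $1/N$.

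## 1. Introduction

Rooms in a building share the weather, and neighboring roads share surges in demand. The disturbances in such networks are dependent, the dynamics are often unknown, and the joint state space is too large for centralized reinforcement learning (RL). *We show how to certify separately learned policies when the noises of the subsystems are dependent.*

Our starting point is the compositional theorem of Lavaei et al. [LPK+22, Theorem 3.3]. They quantize each subsystem, let an adversary choose its internal input, and solve the resulting finite game by minimax-Q learning. If the $i$th policy fails with probability at most $\hat q_i$ in its game, and the quantization errors are at most $\varepsilon$, then the probability $P$ that all $N$ specifications hold satisfies

$$P\ \ge\ \prod_{i=1}^N(1-\hat q_i)-\tfrac12\big[(1+\varepsilon)^N-(1-\varepsilon)^N\big].\tag{1}$$

This result has two limitations. Its proof factorizes the transition kernel, and (1) can fail for dependent noises. It is also vacuous once $N\varepsilon\ge1$. The union bound tolerates dependence, but says nothing when the local failure probabilities sum to one or more.

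**Contributions.** Theorem 3.3 replaces (1) by an explicit bound that covers every joint noise law and implies (1) in the independent case. When the correlations have bounded row sums and local failures are rare, it recovers the product rule up to an exponent close to one. The exponent does not depend on the horizon or the interconnection, even though each failure may depend on every noise in the network. Theorem 3.4 shows that the first-order term of this exponent is optimal, including its constant.

For additive Gaussian noise we also obtain a relative discretization error. With the local values reported in [LPK+22], this raises the two benchmark guarantees from $0.9026$ and $0.9321$ to $0.9988$ and $0.9776$.

**Related Work.** Kazemi et al. [KPS+23] sharpen the local games using contracts, and again compose them through a product kernel. Factored abstractions [SAM17, NMSA26] also assume independent noise components. The compositional bisimulations of [SSS+26] give moment bounds under incremental stability. The certificates of [BSB26] avoid independence by using measured joint moments of the components. We need only local game values and bounds on the noise correlations.

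Our bound is a sequential relative of the Lovász local lemma. Shearer [She85] found the optimal bound for events with a dependency graph. Scott and Sokal [SS05] connected it to repulsive gases and proved a soft-core version under hypotheses on conditional probabilities of the events. We use their gas formalism and the Dobrushin induction that they describe. Those results do not directly give our bound, because the failure events may have a complete dependency graph.

Our pair interaction has the exponent of Borell's reverse hypercontractive inequality [Bor82]. The multivariate inequality of [CDP15] would give the product rule with exponent $1/\lambda$, where $\lambda$ is the least eigenvalue of the seed covariance. That exponent does not approach one for rare failures, and is infinite when seeds are shared.

Deriving Gaussian Jensen inequalities from Hessian conditions is a method of [MN15, Nee14], and Theorem 3.3(c) uses Neeman's Hessian identity with the signs of the correlations reversed. The Gaussian case of Theorem 3.2 applies the composition principle of Gaussian differential privacy [DRS22]. To our knowledge, the new elements are the function (6), its differential inequality, and the sharp compositional bound that follows.

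## 2. Preliminaries

Write $[N]=\{1,\dots,N\}$ and $I-i=I\setminus\{i\}$. Norms are Euclidean or the induced operator norms. Let $\mathsf N$ and $\mathsf n$ be the standard normal distribution function and density. Put

$$G_\gamma(v)=\mathsf N(\mathsf N^{-1}(v)+\gamma),\qquad G_\gamma(0)=0,\quad G_\gamma(1)=1.$$

### 2.1 Discrete-Time Stochastic Control Systems

The network has a fixed initial state and evolves by

$$x_i(k+1)=f_i\big(x_i(k),u_i(k),w_i(k),\varsigma_i(k)\big),\qquad (w_i(k))_{i\in[N]}=g(x(k)).$$

All spaces and maps are Borel. The external input $u_i$ ranges over a finite set, and the internal input $w_i$ over a set $W_i$. The interconnection map $g$ is otherwise arbitrary. The vectors $\varsigma(k)=(\varsigma_i(k))_{i\in[N]}$ are i.i.d. in $k$, but their components may be dependent.

**Definition 2.1.** A symmetric matrix $\rho\in[0,1]^{N\times N}$ with zero diagonal is a *dependence matrix* if $\varsigma(k)$ has the law of $(\sigma_i(\zeta_i))_{i\in[N]}$, where the $\sigma_i$ are Borel maps, the *seeds* $\zeta_i$ are jointly Gaussian vectors, each $\zeta_i$ is standard, and

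$$\|\mathbb E\,\zeta_i\zeta_j^{\top}\|\le\rho_{ij}\qquad(i\ne j).$$

The joint covariance may be singular, and the marginal laws are arbitrary. Independent noises admit $\rho=0$. Every joint law admits $\rho_{ij}=1$ for all $i\neq j$, by using one common seed. If each noise is a function of some members of a finite family of independent sources, take $\rho_{ij}=1$ when $i$ and $j$ share a source and $\rho_{ij}=0$ otherwise. For scalar jointly Gaussian noises, take the absolute correlations.

### 2.2 Finite-Horizon Specifications

The specification $\varphi_i$ is given by a deterministic finite automaton that reads labels of $x_i$. Let $z_i(k)$ be its state after reading the labels of $x_i(0),\dots,x_i(k)$. The specification holds if $z_i(\mathcal T)$ is accepting, where $\mathcal T\ge1$ is the horizon. This includes co-safe LTL with a time bound.

An *extended state* is a pair $\xi=(x,z)$ in which $z$ can be entered on the label of $x$. It is *decided* if $z$ is absorbing. Its random successor is denoted by $\xi^+(\xi,u,w)$.

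### 2.3 Stochastic Games

Partition each state set into finitely many cells on which the label is constant, and let $\hat x$ represent the cell of $x$. Similarly, quantize $w$ to a representative $\hat w$ in a finite set $\hat W_i\subseteq W_i$. Write $\hat\xi=(\hat x,z)$.

A *local policy* $\pi_i=(\pi_{i,k})_{k<\mathcal T}$ selects $u_i(k)$ from $\hat\xi_i(k)$. Its worst-case failure probability in the abstract game is $\hat q_i=\hat V_{i,0}(\xi_i(0))$, where $\hat V_{i,\mathcal T}$ is the indicator of non-acceptance and

$$\hat V_{i,k}(\xi)=\max_{\hat w\in\hat W_i}\mathbb E\,\hat V_{i,k+1}\big(\xi^+(\hat\xi,\pi_{i,k}(\hat\xi),\hat w)\big).\tag{2}$$

Only the marginal law of $\varsigma_i$ enters this game.

## 3. Problem Definition

### 3.1 Compositional Controller Synthesis

Each subsystem is assumed to satisfy one of the following conditions, at all undecided extended states and for all $u,w$.

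**(L)** The laws of the cells containing $f_i(x,u,w,\varsigma_i)$ and $f_i(\hat x,u,\hat w,\varsigma_i)$ are within $\varepsilon_i/\mathcal T$ in total variation.

**(G)** We have $f_i=m_i(x,u,w)+R_i\varsigma_i$, with $\varsigma_i$ standard Gaussian and $R_i$ invertible, and
$$\big\|R_i^{-1}\big(m_i(x,u,w)-m_i(\hat x,u,\hat w)\big)\big\|\le d_i.$$

The hypotheses of [LPK+22] imply (L) with their error $\varepsilon_i=\mathcal T\mathscr L_i(\delta_i\mathscr H_{x_i}+\mu_i\mathscr H_{w_i})$. Here $\delta_i,\mu_i$ are the grid widths, $\mathscr H_{x_i},\mathscr H_{w_i}$ are Lipschitz constants of the transition density, and $\mathscr L_i$ is the volume of the gridded set. For Lipschitz $m_i$, the number $d_i$ is also linear in the grid widths. The complement of a bounded safe set can be a single cell, since it carries only decided states.

Define the *certified level* of $\pi_i$ by

$$q_i=\min\{1,\hat q_i+\varepsilon_i\}\ \text{ under (L)},\qquad q_i=G_{\Delta_i}(\hat q_i),\ \ \Delta_i=d_i\sqrt{\mathcal T},\ \text{ under (G)}.\tag{3}$$

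**Problem 3.1.** Given a dependence matrix and the constants in (L) or (G), learn local policies and bound from below the probability $P$ that the closed-loop network satisfies $\varphi_1\wedge\dots\wedge\varphi_N$.

We first transfer the abstract values to the concrete subsystems.

**Theorem 3.2.** *There are Borel functions $V_{i,k}$ with values in $[0,1]$ such that $V_{i,0}(\xi_i(0))=q_i$, $V_{i,\mathcal T}=\hat V_{i,\mathcal T}$, and*

$$\mathbb E\,V_{i,k+1}\big(\xi^+(\xi,\pi_{i,k}(\hat\xi),w)\big)\le V_{i,k}(\xi)\qquad\text{for all }\xi,\ w\in W_i,\ k<\mathcal T.\tag{4}$$

*Proof.* Omit $i$. Take $V_k=\min\{1,\hat V_k+(\mathcal T-k)\varepsilon/\mathcal T\}$ under (L), and $V_k=G_{d\sqrt{\mathcal T-k}}(\hat V_k)$ under (G). From a decided state, $\hat V_k$ stays constant along every trajectory, so (4) holds there. At undecided states under (L), it follows directly from (2).

For (G), we claim that every Borel $F$ with values in $[0,1]$ satisfies

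$$\mathbb E\,G_\gamma(F(\varsigma+\nu))\le G_{\sqrt{\gamma^2+d^2}}\big(\mathbb EF(\varsigma)\big)\qquad(\gamma\ge0,\ \|\nu\|\le d).\tag{5}$$

The set $\{(y,t):t\le\mathsf N^{-1}(F(y))\}$ has standard Gaussian measure $\mathbb EF(\varsigma)$. Its measure after shifting the mean to $(\nu,-\gamma)$ is the left side of (5). By the Neyman–Pearson lemma, a half-space maximizes the shifted measure among sets of given standard measure. This proves (5).

Now let $F(y)$ be the value of $\hat V_{k+1}$ at the successor of $\hat\xi$ under inputs $\pi_k(\hat\xi),\hat w$ and noise value $y$. Then $\mathbb EF(\varsigma)\le\hat V_k(\xi)$. The concrete successor corresponds to $y=\varsigma+\nu$ for some fixed $\|\nu\|\le d$. Apply (5) with $\gamma=d\sqrt{\mathcal T-k-1}$. ∎

To combine the levels, put $a_{ij}=\rho_{ij}/(1-\rho_{ij})\in[0,\infty]$ and $b_i(S)=1+\sum_{j\in S}a_{ij}$. For $I\subseteq[N]$ and $q\in[0,1]^N$, define

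$$Z_I(q)=\sum_{S\subseteq I}(-1)^{|S|}\prod_{i\in S}\frac{q_i^{\,b_i(S)}}{b_i(S)},\tag{6}$$

where a term with some $b_i(S)=\infty$ is zero. Let

$$\mathcal D=\{q:Z_I(q)>0\text{ for all }I\subseteq[N]\},\qquad \Phi_\rho(q)=Z_{[N]}(q)\,\mathbf 1_{\mathcal D}(q).$$

**Theorem 3.3.** *Let $\rho$ be a dependence matrix, and let $q=(q_i)$ be the certified levels of arbitrary local policies. The following hold for every $N$, $\mathcal T$ and $g$.*

*(a) $P\ge\Phi_\rho(q)$.*

*(b) Suppose that $0<\bar q\le1/8$, that $q_i\le\bar q$ and $\sum_j\rho_{ij}\le r$ for all $i$, and that $\kappa:=r\bar q\log(e^2/\bar q)\le1/10$. Then*

$$P\ \ge\ \Phi_\rho(q)\ \ge\ \prod_{i=1}^N(1-q_i)^{1+C\kappa},\qquad C=\frac{(1+5\kappa)(1+10\kappa)}{(1-3\bar q/2)^2}<5.\tag{7}$$

*(c) If $\mathrm{Id}-\rho$ is positive definite, as it is when all row sums are below one, then*

$$P\ \ge\ \Psi_\rho(q):=\mathbb P\big(Y_i\le\mathsf N^{-1}(1-q_i)\text{ for all }i\big),\qquad Y\sim\mathcal N(0,\mathrm{Id}-\rho).$$

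The next theorem, proved in Appendix B, describes how sharp these bounds are.

**Theorem 3.4.**

*(i) Fix $r>0$. Let $\alpha(r,\bar q)$ be the infimum of the exponents $\alpha$ for which $P\ge\prod_i(1-q_i)^\alpha$ holds for all networks and policies with row sums at most $r$ and certified levels at most $\bar q$. Then*
$$\alpha(r,\bar q)=1+(1+o(1))\,r\bar q\log(1/\bar q)\qquad(\bar q\to0).$$

*(ii) For every $\rho$ as in Theorem 3.3(c), all $\hat q_i\in(0,1)$ and all $d_i\ge0$, some network with these parameters, satisfying (G) with $\mathcal T=1$, has $P=\Psi_\rho(q)$.*

*(iii) For every integer $r\ge1$, some network with row sums $r$, $\varepsilon_i=0$ and $q_i=1/(r+1)$ has $P=0$.*

### 3.2 Proof of the Compositional Bound

We show that $\Phi_\rho$, evaluated at the local functions $V_{i,k}$, is a submartingale. The first step is a criterion for Jensen's inequality.

**Lemma 3.5.** *Let $\Psi:[0,1]^N\to[0,1]$ be continuous, and $C^2$ on $O=\{y\in(0,1)^N:\Psi(y)>0\}$. Suppose that at every point of $O$ there are weights $\lambda_i>0$ with*

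$$\partial_{ij}\Psi\ge0\quad(i\ne j),\qquad \lambda_i\,\partial_{ii}\Psi\ge\sum_{j\ne i}\rho_{ij}\lambda_j\,\partial_{ij}\Psi.\tag{8}$$

*Then, for all Borel $F_i$ with values in $[0,1]$,*
$$\mathbb E\,\Psi\big(F_1(\varsigma_1),\dots,F_N(\varsigma_N)\big)\ge\Psi\big(\mathbb EF_1(\varsigma_1),\dots,\mathbb EF_N(\varsigma_N)\big).$$

*Proof.* Replace $F_i$ by $F_i\circ\sigma_i$ and work with the seeds. By continuity of $\Psi$, we may assume that $\eta\le F_i\le1-\eta$ for some $\eta>0$.

Let $(\mathbf B_i(t))_i$ be a Brownian motion whose value at time one has the joint law of the seeds. Put $p_i(t,y)=\mathbb EF_i(y+\sqrt{1-t}\,\zeta_i)$, which is smooth for $t<1$. The processes $M_i(t)=p_i(t,\mathbf B_i(t))$ are bounded continuous martingales, and converge almost surely to $F_i(\mathbf B_i(1))$ as $t\uparrow1$. With $v_i=\|\nabla p_i(t,\mathbf B_i(t))\|$, they satisfy

$$d\langle M_i\rangle=v_i^2\,dt,\qquad d\langle M_i,M_j\rangle\ge-\rho_{ij}v_iv_j\,dt\quad(i\ne j).$$

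While $M\in O$, Itô's formula and (8) bound the drift of $\Psi(M)$ from below by

$$\frac12\sum_{i<j}\rho_{ij}\,\partial_{ij}\Psi\cdot\Big(\frac{\lambda_j}{\lambda_i}v_i^2+\frac{\lambda_i}{\lambda_j}v_j^2-2v_iv_j\Big)\ge0.$$

If $\Psi(M(0))=0$, there is nothing to prove. Otherwise, take $0<\epsilon<\Psi(M(0))$ and let $\tau$ be the first time that $\Psi(M)\le\epsilon$. The stopped process stays in a compact subset of $O$. Hence, for $t<1$,

$$\Psi(M(0))\le\mathbb E\,\Psi(M(t\wedge\tau))\le\epsilon+\mathbb E\,\Psi(M(t)).$$

Let $t\uparrow1$ and then $\epsilon\downarrow0$. ∎

To verify (8) for $\Phi_\rho$, we write (6) as an integral. For $s,t\in(0,1)$, let $\psi_{ij}(s,t)=(st)^{a_{ij}}$, interpreted as zero when $a_{ij}=\infty$. This function takes values in $[0,1]$ and is nondecreasing in each argument.

A *profile* is a family $h=(h_i)$ of Borel functions from $(0,1)$ to $[0,1]$. Define

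$$Z_I[h]=\sum_{S\subseteq I}(-1)^{|S|}\int_{(0,1)^S}\prod_{i\in S}h_i(s_i)\prod_{\substack{i,j\in S\\ i<j}}\psi_{ij}(s_i,s_j)\,ds.$$

Then $Z_I(q)=Z_I[\chi^q]$, where $\chi^q_i=\mathbf 1_{(0,q_i)}$. Let $h^{i,s}$ be the profile obtained by multiplying $h_j$ by $\psi_{ij}(s,\cdot)$ for every $j\ne i$. Separating the sets $S$ that contain $i$ gives

$$Z_I[h]=Z_{I-i}[h]-\int_0^1h_i(s)\,Z_{I-i}[h^{i,s}]\,ds\qquad(i\in I).\tag{9}$$

**Lemma 3.6.** *If $q\in\mathcal D$ and $h'\le h\le\chi^q$ are profiles, then $0<Z_I[h]\le Z_I[h']\le1$ for all $I$. The function $\Phi_\rho$ takes values in $[0,1]$, is continuous and nonincreasing, and vanishes whenever a coordinate equals one.*

*Proof.* Induct on $|I|$, starting from $Z_\emptyset=1$. For $h\le\chi^q$, the coefficient $Z_{I-i}[h^{i,s}]$ in (9) is positive by induction and does not involve $h_i$. Thus $Z_I$ is nonincreasing in each component on these profiles. Its values lie between $Z_I[\chi^q]>0$ and $Z_I[0]=1$. This proves the first assertion.

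It follows that $\mathcal D$ is closed downward and that $\Phi_\rho$ is nonincreasing. Setting the components outside $I$ to zero shows that $Z_I\ge Z_{[N]}\ge0$ on $\mathcal D$, and hence on its closure. At a point of $\overline{\mathcal D}\setminus\mathcal D$ some $Z_I$ vanishes, so $Z_{[N]}$ vanishes too. Since $\mathcal D$ is relatively open, $\Phi_\rho$ is continuous. The last assertion follows from $Z_{\{i\}}(q)=1-q_i$. ∎

**Lemma 3.7.** *At every $q\in\mathcal D\cap(0,1)^N$, the function $\Phi_\rho$ satisfies (8) with $\lambda_i=q_i$.*

*Proof.* Fix $i$, and write $Z=Z_{[N]}$ and $h=\chi^q$. By (9), $\partial_iZ=-H(q_i)$, where $H(s)=Z_{[N]-i}[h^{i,s}]$ does not involve $q_i$. For $j\ne i$, put

$$K_j(s,t)=Z_{[N]\setminus\{i,j\}}\big[(h^{i,s})^{j,t}\big].$$

By Lemma 3.6, $K_j$ is positive and nonincreasing in $t$. Applying (9) at $j$ gives

$$H(s)=Z_{[N]\setminus\{i,j\}}[h^{i,s}]-\int_0^{q_j}\psi_{ij}(s,t)K_j(s,t)\,dt.$$

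Therefore $\partial_{ij}Z=\psi_{ij}(q_i,q_j)K_j(q_i,q_j)\ge0$.

The function $H$ depends on $s$ through the factors $\psi_{ij}(s,\cdot)$, one for each $j\ne i$, and is affine in each of them. The product rule and the monotonicity of $K_j$ give

$$\partial_{ii}Z=\sum_{j\ne i}\int_0^{q_j}\partial_1\psi_{ij}(q_i,t)K_j(q_i,t)\,dt\ \ge\ \sum_{j\ne i}K_j(q_i,q_j)\int_0^{q_j}\partial_1\psi_{ij}(q_i,t)\,dt.$$

Since $a_{ij}/(1+a_{ij})=\rho_{ij}$, the last integral equals $\rho_{ij}(q_j/q_i)\psi_{ij}(q_i,q_j)$. This also holds for $\rho_{ij}=1$, where both expressions vanish. Thus $q_i\partial_{ii}Z\ge\sum_{j\ne i}\rho_{ij}q_j\partial_{ij}Z$. ∎

*Proof of Theorem 3.3.* We first check (8) for $\Psi_\rho$ under the hypothesis of (c). This function is continuous on $[0,1]^N$ and smooth in the interior. Put $\beta_j=\mathsf N^{-1}(1-q_j)$ and $\lambda_j=\mathsf n(\beta_j)$, so that $d\beta_j/dq_j=-1/\lambda_j$. The vector $(Y_j+\rho_{ij}Y_i)_{j\ne i}$ is independent of $Y_i$. Hence $\partial_i\Psi_\rho=-H_i(\beta)$, where

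$$H_i(\beta)=\mathbb P\big(Y_j+\rho_{ij}Y_i\le\beta_j+\rho_{ij}\beta_i\text{ for all }j\ne i\big).$$

We obtain $\lambda_j\partial_{ij}\Psi_\rho=\partial_{\beta_j}H_i\ge0$ for every $j$. Moreover, $\partial_{\beta_i}H_i=\sum_{j\ne i}\rho_{ij}\partial_{\beta_j}H_i$. So (8) holds, with equality in its second part.

Now let $\Psi=\Phi_\rho$ for (a), and $\Psi=\Psi_\rho$ for (c). In both cases, $\Psi$ satisfies the hypotheses of Lemma 3.5, is nonincreasing, and vanishes when a coordinate equals one.

Set $y_i(k)=V_{i,k}(\xi_i(k))$, and let $\mathcal F_k$ be generated by the noises before time $k$. Given $\mathcal F_k$, all states and inputs at time $k$ are fixed. Thus $y_i(k+1)$ is a function of $\varsigma_i(k)$ alone, and its conditional mean is at most $y_i(k)$ by (4). Lemma 3.5 and monotonicity yield

$$\mathbb E\big[\Psi(y(k+1))\mid\mathcal F_k\big]\ge\Psi(y(k)).$$

If some $\varphi_i$ fails, then $y_i(\mathcal T)=1$ and $\Psi(y(\mathcal T))=0$. Since $\Psi\le1$,

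$$P\ge\mathbb E\,\Psi(y(\mathcal T))\ge\Psi(y(0))=\Psi(q).$$

This proves (a) and (c). The estimate of $\Phi_\rho$ in (b) is proved in Appendix A. ∎

**Remark 3.8.** For $\rho=0$, part (a) gives $\prod_i(1-q_i)$. Under (L), this is at least $\prod_i(1-\hat q_i)-N\varepsilon$, and so implies (1). This product already occurs inside the proof in [LPK+22], so for independent noises our gain comes from (G).

When all entries of $\rho$ are zero or one, (6) is Shearer's polynomial. For every $\rho$, (9) and Lemma 3.6 show that $\Phi_\rho$ is $1$-Lipschitz in each coordinate. Hence $\Phi_\rho(q)\ge1-\sum_iq_i$, and (a) is never weaker than the union bound. The sum (6) has exponentially many terms, but (7) does not require evaluating it.

## 4. Compositional Reinforcement Learning

The abstract games involve only marginal noise laws, so learning needs no joint simulation. Assume that each subsystem can be sampled at every representative $(\hat x,u,\hat w)$. Add the time to the abstract state, and pay reward one at the last step if the automaton accepts. A discount factor in $(0,1)$ then only rescales the values at each time.

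We use the following result of [LS96]. In a finite discounted game with bounded rewards, minimax-Q learning converges almost surely to the optimal Q-values, provided the step sizes at each state–action pair have infinite sum and finite sum of squares.

Let $q_i^*$ be the optimal failure probability of the concrete local game. That is, $q_i^*$ is the infimum over causal controllers of the supremum over adversaries who choose $w_i$ after seeing $u_i$.

**Theorem 4.1.** *Run minimax-Q learning on each abstract game under these conditions. Almost surely, after finitely many updates, the greedy policies satisfy Theorem 3.3 with levels*

$$q_i\le q_i^*+2\varepsilon_i\ \text{ under (L)},\qquad q_i\le G_{2\Delta_i}(q_i^*)\ \text{ under (G)}.$$

*In particular, under (G), if $v\in(0,1)$, $q_i^*\le v$ and $d_i\le\eta/\sqrt{8\mathcal T\log(1/v)}$, then $q_i\le e^\eta v$.*

*Proof.* The games are finite, so convergence of the Q-values makes every greedy action optimal after finitely many updates. Omit $i$, and let $\hat V_k^*$ be the optimal abstract failure values. Then $\hat q=\hat V_0^*(\xi(0))$.

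In the concrete game, let the adversary answer every action with an optimal abstract response. Under (L), $\hat V_k^*(\xi(k))+k\varepsilon/\mathcal T$ is then a submartingale against every controller. Hence $q^*\ge\hat q-\varepsilon$.

Under (G), apply (5) to $1-F$ and use $G_{-\gamma}(v)=1-G_\gamma(1-v)$. This shows that $G_{-d\sqrt{\mathcal T-k}}(\hat V_k^*(\xi(k)))$ is a submartingale, so $q^*\ge G_{-\Delta}(\hat q)$. Both bounds now follow from (3).

For the last assertion, let $Y$ be standard normal and $t=\mathsf n(y)/\mathsf N(y)=\mathbb E[-Y\mid Y\le y]$. Jensen's inequality gives $e^{t^2}\le\mathbb E[e^{-tY}\mid Y\le y]\le e^{t^2/2}/\mathsf N(y)$. Thus $(\log\mathsf N)'\le\sqrt{2\log(1/\mathsf N)}$. Integration gives

$$G_\gamma(v)\le v\exp\big(\gamma\sqrt{2\log(1/v)}\big)\qquad(\gamma\ge0).\tag{10}$$

Take $\gamma=2\Delta$. ∎

For example, assume (G), fix $c,\eta,r>0$, and suppose that $q_i^*\le c/N$ and the row sums are at most $r$. Then $d_i$ of order $(\mathcal T\log N)^{-1/2}$ suffices for (7) to certify $P\ge\exp(-ce^\eta)-o(1)$ as $N\to\infty$. With the same Lipschitz data for all $N$, (1) needs grid widths $O(1/(N\mathcal T))$ to be positive.

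## 5. Case Studies

We evaluate the bounds on the two benchmarks of [LPK+22], taking each noise to be standard Gaussian. We ran no new learning experiments. The figures treat the reported values $0.999943$ and $0.996837$ as $1-\hat q_i$, up to rounding.

Both specifications are safety properties. After a neighbor leaves its safe set, the global specification has already failed. We may therefore clip internal inputs to $W_i$ without changing $P$.

The published dynamics and grids satisfy (G) with

$$d_i=\frac{0.021\cdot0.001+2\cdot0.001\cdot0.1}{0.1}\ \text{ (rooms)},\qquad d_i=\frac{0.05\cdot0.05+0.45\cdot0.01}{1.7}\ \text{ (traffic)}.$$

For independent noises, (10) and Theorem 3.3(a) give the following.

| Network | $N$ | $\mathcal T$ | $\hat q_i\le$ | $\Delta_i\le$ | $q_i\le$ | Bound (1) | Our bound |
|---|---|---|---|---|---|---|---|
| Rooms | 20 | 5 | $5.75\cdot10^{-5}$ | 0.0050 | $5.88\cdot10^{-5}$ | 0.9026 | 0.9988 |
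| Traffic | 7 | 2 | $3.164\cdot10^{-3}$ | 0.0059 | $3.23\cdot10^{-3}$ | 0.9321 | 0.9776 |

These gains come from the relative discretization error. The new composition rule matters in larger networks. Take $20{,}000$ rooms with the same policy and grid, and allow any dependence matrix with row sums at most $4$. The right side of (1) is negative, and so is the union bound at level $5.88\cdot10^{-5}$. In (7) we have $C\kappa<0.003$, which gives $P\ge0.307$. The corresponding product for independent noises is about $0.3085$.

## 6. Conclusion

The product rule for separately learned policies survives summable noise correlations when local failures are rare, and we determined the first-order cost in its exponent. By Theorem 3.4(iii), the condition on $\kappa$ in (7) cannot be relaxed by more than a logarithmic factor. We do not know whether that factor can be removed. Dependence across time and finite-sample learning guarantees are not treated here.

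## References

[Bor82] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.

[BSB26] V. P. Bhardwaj, G. Singh, and A. P. Bhardwaj. Agent behavioral contracts II: Certifying compositional reliability without assuming independence. arXiv:2608.12895, 2026.

[CDP15] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 2015.

[DRS22] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.

[KPS+23] M. Kazemi, M. Perez, F. Somenzi, S. Soudjani, A. Trivedi, and A. Velasquez. Assume-guarantee reinforcement learning. arXiv:2312.09938, 2023.

[LPK+22] A. Lavaei, M. Perez, M. Kazemi, F. Somenzi, S. Soudjani, A. Trivedi, and M. Zamani. Compositional reinforcement learning for discrete-time stochastic control systems. arXiv:2208.03485, 2022.

[LS96] M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. *ICML*, 1996.

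[MN15] E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17, 2015.

[Nee14] J. Neeman. A multidimensional version of noise stability. *Electron. Commun. Probab.* 19, 2014.

[NMSA26] M. Nazeri, F. B. Mathiesen, S. Soudjani, and A. Abate. Data-driven factored abstractions of stochastic systems. arXiv:2611.24663, 2026.

[Pla54] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

[SAM17] S. Soudjani, A. Abate, and R. Majumdar. Dynamic Bayesian networks for formal verification of structured stochastic processes. *Acta Informatica* 54, 2017.

[She85] J. B. Shearer. On a problem of Spencer. *Combinatorica* 5, 1985.

[SS05] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 2005.

[SSS+26] S. Saharsh, S. Belamfedel Alaoui, A. Swikir, P. Jagtap, and A. Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895, 2026.

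## Appendix

### A. Proof of Theorem 3.3(b)

Indices with $q_i=0$ may be deleted. Put $B=1+5\kappa\le3/2$ and $c=(1-3\bar q/2)^{-1}\le16/13$. Then $Bc<2$, $e^{4\kappa}\le B$, and $C=c^2B(2B-1)$.

**Elementary estimates.** We have

$$1-\psi_{ij}(s,t)\le\rho_{ij}\big(\log(1/s)+\log(e/t)\big).\tag{11}$$

This is clear if $\rho_{ij}=1$. Otherwise, with $\ell=\log(1/(st))$, it follows from

$$e^{-a_{ij}\ell}\ge\max\{0,1-a_{ij}\ell\}\ge(1-\rho_{ij})(1-a_{ij}\ell)=1-\rho_{ij}(1+\ell).$$

Fix $u\in(0,\bar q]$, and set

$$L=\log(e^2/u)>4,\qquad\theta=2ru,\qquad\Omega(s)=e^{\theta L}s^{-\theta}\ge1.$$

Since $uL$ increases with $u$, we have $\theta L\le2\kappa$ and $\theta\le1/20$. In this range, $\frac1{1-\theta}\big(1+\frac{\theta}{4(1-\theta)}\big)\le e^{2\theta}$. Direct integration therefore gives

$$\begin{aligned}\int_0^u\Omega(t)\,dt&=\frac{ue^{2\theta(L-1)}}{1-\theta}\le Bu,\\ \int_0^u\Omega(t)\log\frac et\,dt&=\frac{ue^{2\theta(L-1)}}{1-\theta}\Big(L+\frac\theta{1-\theta}\Big)\le BuL.\end{aligned}\tag{12}$$

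If $q_j\le u$, then $\Omega\ge1$ also gives $\int_0^{q_j}\Omega\le q_j+(B-1)u$.

**Claim.** Let $I\subseteq\{j:q_j\le u\}$ and $h\le\chi^q$. Then $Z_I[h]>0$. Moreover, for every $i\notin I$ and $s\in(0,1)$, the ratio $\omega(s)=Z_I[h^{i,s}]/Z_I[h]$ satisfies

$$0\le\log\omega(s)\le c\sum_{j\in I}\rho_{ij}\Big[\big(q_j+(B-1)u\big)\log\frac1s+BuL\Big]\le\log\Omega(s).\tag{13}$$

The last inequality follows from $q_j\le u$ and $Bc<2$. For the rest, induct on $|I|$; the empty set is immediate. For $j\in I$ and any profile $h\le\chi^q$, (9) gives

$$Z_I[h]=Z_{I-j}[h]\Big(1-\int h_j\omega_j\Big),\qquad\omega_j(t)=\frac{Z_{I-j}[h^{j,t}]}{Z_{I-j}[h]}.$$

By induction, $1\le\omega_j\le\Omega$. Thus $\int h_j\omega_j\le Bu\le3\bar q/2<1$, which proves positivity.

Neither $Z_{I-j}[h]$ nor $\omega_j$ involves $h_j$. Replacing $h_j$ by $h_j\psi_{ij}(s,\cdot)$ therefore multiplies $Z_I[h]$ by a factor between $1$ and

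$$1+c\int_0^{q_j}\big(1-\psi_{ij}(s,t)\big)\Omega(t)\,dt.$$

By (11) and (12), the logarithm of this factor is at most the $j$th term of the bound in (13). Making the replacements for all $j\in I$ in turn proves the claim.

**Conclusion of the proof.** Taking $u=\bar q$ shows that $q\in\mathcal D$. Order the indices so that $q_1\le\dots\le q_N$. For each $i$, apply the claim with $u=q_i$, $I=[i-1]$ and $h=\chi^q$. By (9),

$$\frac{Z_{[i]}(q)}{Z_{[i-1]}(q)}=1-y_i,\qquad y_i=\int_0^{u}\omega(s)\,ds\in[q_i,Bq_i].$$

Using $\omega-1\le\omega\log\omega\le\Omega\log\omega$, followed by (13) and (12), we obtain

$$y_i-q_i\le cB\,uL\sum_{j<i}\rho_{ij}\big(q_j+(2B-1)q_i\big).$$

Now $uL\le\bar q\log(e^2/\bar q)$ and $\sum_i\sum_{j<i}\rho_{ij}(q_i+q_j)\le r\sum_iq_i$. Hence

$$\log\frac{\prod_i(1-q_i)}{\Phi_\rho(q)}=\sum_i\log\frac{1-q_i}{1-y_i}\le c\sum_i(y_i-q_i)\le C\kappa\sum_iq_i.$$

Since $q_i\le-\log(1-q_i)$, this proves (7). ∎

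### B. Proof of Theorem 3.4

In all three constructions, each subsystem has a single external input value.

**(i)** The upper bound follows from (7), because $C\to1$ as $\bar q\to0$. For the lower bound, write $q=\bar q$, take it small, and set

$$\ell=\log(1/q),\qquad N=\lceil\ell^2\rceil+1,\qquad\varrho=\frac r{N-1},\qquad\vartheta=\frac1{2+2r},\qquad v=\frac q\vartheta,\qquad\beta=\mathsf N^{-1}(1-v).$$

For each nonempty $A\subseteq[N]$, let $(Y_i^A)_{i\in A}$ be a centered Gaussian vector with unit variances. Its pairwise correlations are $-\varrho$ if $\varrho|A|\le1$, and zero otherwise. These covariance matrices are positive definite. Take the vectors independent of one another and of further independent standard normals $Y_i^0$. Then $\varsigma_i=(Y_i^0,(Y_i^A)_{A\ni i})$ is standard Gaussian, and all cross-covariances have norm at most $\varrho$. So there is a dependence matrix with row sums $r$.

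Each subsystem has four states: *start*, *armed*, *idle* and *failed*. The last two are absorbing.

- From *start*, it becomes armed if $Y_i^0\le\mathsf N^{-1}(\vartheta)$, and idle otherwise.
- Its internal input is a set $w_i\subseteq[N]$ containing $i$. From *armed*, it fails if $Y_i^{w_i}>\beta$, and becomes idle otherwise.

The initial state is *start*, and $\varphi_i$ forbids failure at time $\mathcal T=2$. With singleton cells we have $\varepsilon_i=0$, and $q_i=\vartheta v=q$. Interconnect the subsystems by letting $w_i$ consist of $i$ and all armed indices.

Condition on subsystems $1$ and $2$ being armed, and let $A$ be the armed set. Then $\varrho|A|$ has mean tending to $r\vartheta<1/2$ and variance tending to zero. So $Y_1^A$ and $Y_2^A$ have correlation $-\varrho$ with probability $1-o(1)$, and are otherwise independent.

Let $J$ be the probability that two standard normals with correlation $-\varrho$ both exceed $\beta$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at its corner [Pla54]. Therefore

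$$v^2-J=\int_0^\varrho\frac{e^{-\beta^2/(1-t)}}{2\pi\sqrt{1-t^2}}\,dt\sim\varrho\,\mathsf n(\beta)^2\sim2\varrho\ell v^2.$$

Here we used $\beta^2\sim2\ell$, $\varrho\beta^2\to0$ and $\mathsf n(\beta)\sim\beta v$. Thus any two subsystems both fail with probability $q^2-(2+o(1))\varrho\ell q^2$. Bonferroni's inequalities give

$$P\le1-Nq+\binom N2q^2-(1+o(1))Nr\ell q^2\le(1-q)^N+N^3q^3-(1+o(1))Nr\ell q^2.$$

Since $N^3q^3=o(N\ell q^2)$, it follows that

$$\log P\le N\log(1-q)-(1+o(1))Nr\ell q^2.$$

Dividing by $N\log(1-q)<0$ shows that every valid exponent is at least $1+(1+o(1))rq\ell$.

**(ii)** Take $\varsigma\sim\mathcal N(0,\mathrm{Id}-\rho)$, $f_i=w_i+\varsigma_i$, $W_i=[0,d_i]$ and $\hat W_i=\{0\}$. Let $\varphi_i$ require $x_i(1)\le\mathsf N^{-1}(1-\hat q_i)$, and use this half-line and its complement as cells. Condition (G) holds, and the abstract failure probability is $\hat q_i$. Under the constant interconnection $w_i=d_i$, the specification $\varphi_i$ holds exactly when $\varsigma_i\le\mathsf N^{-1}(1-q_i)$. Hence $P=\Psi_\rho(q)$.

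**(iii)** Take $N=r+1$, and let every $x_i(1)$ equal one common uniform variable on $[0,1)$. Let $\varphi_i$ require $x_i(1)\notin[(i-1)/N,i/N)$. The transition law depends on neither the state nor the inputs, so $\varepsilon_i=0$ and $q_i=1/N$. Exactly one specification fails, and hence $P=0$. This example also shows that (1) needs independence. ∎
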